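# Controlling Wasserstein Distances by $2D+1$ Fourier Features on Every Tame Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive statistical learning (CSL) fits a model to a short vector of random Fourier moments of the data, called a sketch. Vayer and Gribonval derived its guarantees from a Hölder lower restricted isometry property (Hölder LRIP). They left open whether finite sketches have this property for unseparated mixtures or generative networks. We prove it for every *tame* model on a bounded set. This class contains the output laws of any fixed network with semialgebraic layers, or with analytic layers and bounded weights. If the model has $D$ parameters, almost every choice of $2D+1$ frequencies gives a sketch distance equivalent to the Gaussian maximum mean discrepancy, and a power of this distance bounds the Wasserstein distance. No separation, density or identifiability is assumed, and there is no additive error. The number of features is optimal in general, and no smooth kernel achieves a better exponent than the sketch. For ReLU generators we give explicit bounds and show that the best exponent decays exponentially with depth. Under Gaussian observation noise, the sketch is as informative as the full dataset, up to a constant factor in the sample size.

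## 1. Introduction

A parametric distribution is often fitted with one metric and judged with another. The fitting criterion must be cheap. Common choices are the maximum mean discrepancy (MMD) of a Gaussian kernel (Li et al., 2015) and its approximation by $m$ random Fourier features. The second choice defines compressive statistical learning, where the dataset is replaced by a sketch $\mathcal A(\pi_n)\in\mathbb C^m$ (Keriven et al., 2018; Gribonval et al., 2021a). The quality of the fit is better described by a Wasserstein distance $W_p$, which bounds the risk of many learning tasks.

Vayer and Gribonval (2023) proposed to link the two through the chain

$$\operatorname{TaskMetric}(\pi,\pi')\lesssim W_p(\pi,\pi')\lesssim\|\pi-\pi'\|_\kappa^\delta\lesssim\|\mathcal A(\pi)-\mathcal A(\pi')\|_2^\delta ,\tag{1}$$

required for all $\pi,\pi'$ in a model set $\mathfrak S$. The comparison between its two ends is the Hölder LRIP. They proved the first inequality for many tasks. Without additive error, they proved the second for models with regular densities, which excludes Dirac mixtures and generators with few latent variables. The third was known for separated mixtures (Gribonval et al., 2021b; see also Belhadji and Gribonval, 2024). Their closing questions concern unseparated mixtures and the sketched generative networks of Schellekens and Jacques (2020).

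Our main result, Theorem 12, completes (1) for all *tame* models at once.

> On every tame model with $D$ parameters, the last two inequalities of (1) hold for the Gaussian kernel and for almost every choice of $2D+1$ frequencies.

Tameness is a definability condition. It holds for any simulator with bounded output that applies finitely many arithmetic operations, comparisons, and analytic functions of bounded arguments to uniform random numbers.

The proof uses one geometric fact. In a tame model, the distribution functions of two projected members cross a bounded number of times. It follows that finitely many moments dominate all smooth test functions. The normalized differences of members then form a relatively compact set, whose closure has dimension at most $2D$. This closure accounts for all degenerations, such as colliding atoms, that separation assumptions were designed to exclude.

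We also prove a version with explicit constants, at the price of logarithmic factors in the complexity of the model. Table 1 summarizes the results.

| Model set | Sketch size with explicit constants | Best exponent of a smooth kernel or sketch |
|---|---|---|
| $k$ Diracs, no separation | $O(kd\log(2kd))$ | $1/(2k-1)$, for $p<2k-1$ |
| ReLU generators with $D$ weights, depth $L$, width $w$, latent dimension $\ell$ | $O(D(\ell L^2\log(w+1)+\log d))$ | $2^{-\Theta(L)}$, for fixed $p,\ell$, $w\ge5$, $d\ge2$ |
| Either model with Gaussian noise | same size | $1$, for $\sqrt{\mathrm{KL}}$ in place of $W_p$ |

*Table 1: Examples. With unspecified constants, $2D+1$ features suffice in every row.*

**Organization of the paper.** Section 2 compares Wasserstein distances with smooth kernel norms. Section 3 introduces tame models and studies generative networks. Section 4 passes to finite sketches and derives learning guarantees. The longer proofs are in the appendices.

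### 1.1 Notations and Definitions

#### 1.1.1 Measures, Kernels and Sketches

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $\mathbb R^d$, and $\gamma_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$. A model set is a subset $\mathfrak S$ of the probability measures $\mathcal P(B)$.

The letter $C$ denotes absolute constants, unless it carries subscripts. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the model, the kernel, the frequencies and $p$, but not on the distributions being compared.

Let $\hat\mu(\omega)=\int e^{-i\omega^\top x}d\mu(x)$. A positive semi-definite (PSD) kernel defines $\|\mu\|_\kappa^2=\iint\kappa\,d\mu\,d\mu$. If it is translation-invariant (TI), this equals $\int|\hat\mu|^2d\Lambda$, where $\Lambda$ is its spectral measure. The sketching operator is

$$\mathcal A(\mu)=m^{-1/2}\big(\hat\mu(\omega_1),\dots,\hat\mu(\omega_m)\big).$$

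Thus $\|\mathcal A(\mu)\|_2$ is itself the norm of a $C^\infty$ kernel.

Following Vayer and Gribonval (2023), $(\mathfrak S,W_p)$ is *$(\kappa,\delta)$-embeddable* if $W_p(\pi,\pi')\lesssim\|\pi-\pi'\|_\kappa^\delta$ on $\mathfrak S$. A task with risk $\mathcal R$ is *$p$-Wasserstein regular* if $\sup_h|\mathcal R(\pi,h)^{1/p}-\mathcal R(\pi',h)^{1/p}|\lesssim W_p(\pi,\pi')$ for all distributions.

#### 1.1.2 O-minimal Structures

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is. We use the following facts (van den Dries, 1998).

- **(O1)** The members of a definable family of subsets of $\mathbb R$ have a bounded number of connected components.
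- **(O2)** Definable maps do not increase dimension. A nonempty definable set $Y$ has definable closure, and $\dim(\overline Y\setminus Y)<\dim Y$.
- **(O3)** The domain $Y$ of a definable map splits into finitely many definable $C^1$ submanifolds, of dimension at most $\dim Y$, on which the map is $C^1$.
- **(O4)** A definable surjection has a definable right inverse.

## 2. Controlling Wasserstein Distances by Smooth Kernel Norms

We first show that small dimension does not imply embeddability. We then give a condition that does.

### 2.1 Necessary Conditions

The next lemma refines the scaling argument of Vayer and Gribonval (2023, Section 2.3).

**Lemma 1.** *Let $\pi\ne\pi'$ in $\mathcal P(B)$ have the same moments of degree less than $n$. Suppose that their images under $x\mapsto rx$ belong to the weak closure of $\mathfrak S$ for all small $r>0$. If $\kappa$ is $C^\infty$ and $(\mathfrak S,W_p)$ is $(\kappa,\delta)$-embeddable, then $\delta\le1/n$.*

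*Proof.* The inequality extends to the closure. The two images are at distance $rW_p(\pi,\pi')$. Expand $\kappa(rx,rx')$ to order $2n-1$. Each monomial has degree less than $n$ in $x$ or in $x'$, so its integral against $(\pi-\pi')^{\otimes2}$ vanishes. The MMD is therefore $O(r^n)$. ∎

**Example 2 (Regular polygons).** Let $P_{n,r}$ and $P'_{n,r}$ be uniform on the even and odd vertices of a centered regular $2n$-gon of radius $r$ in $\mathbb C\simeq\mathbb R^2$. For $a+b<n$, both integrate $z^a\bar z^b$ to $r^{2a}\mathbf 1_{a=b}$. Their Fourier transforms thus differ by at most $2(r|\omega|)^n/n!$. Their Gaussian MMD is $O(r^n)$ uniformly in $n$, whereas $W_p\ge2r/n$.

Collect these pairs for all $n\ge2$, with $r=2^{-n}$. The resulting model is covered by $O(\log(1/\varepsilon))$ Wasserstein balls of radius $\varepsilon$, so it has box dimension zero. Yet it is not embeddable by the Gaussian kernel for any $\delta>0$.

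### 2.2 Sufficient Conditions: Few Crossings

Let $\mu$ be a signed measure on $B$ with total mass zero. For a unit vector $u$, set $F_{\mu,u}(t)=\mu(\{x:u^\top x\le t\})$.

**Definition 3 (Crossing index).** The measure $\mu$ has *crossing index at most $K$* if, for every $u$, there are $r\le K-1$ points $t_1<\dots<t_r$ in $[-1,1]$ such that $F_{\mu,u}(t)\prod_i(t-t_i)$ is almost everywhere nonnegative or almost everywhere nonpositive. A model set has crossing index at most $K$ if all differences of its members do.

We compare other norms with the moment seminorm

$$\|\mu\|_{(K)}=\sup_{|u|=1}M_u(\mu),\qquad M_u(\mu)=\max_{1\le j\le K}\Big|\int(u^\top x)^jd\mu(x)\Big| .$$

**Lemma 4.** *Suppose that $\mu$ has crossing index at most $K$. For all unit $u$, $z\in\mathbb C$, $\omega\in\mathbb R^d$ and smooth $g$,*

$$|\hat\mu(zu)|\le e^{4|z|}M_u(\mu),\tag{2}$$

$$|\hat\mu(\omega)|\le e^2\max(1,|\omega|)^K\,\|\mu\|_{(K)},\tag{3}$$

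$$\Big|\int g\,d\mu\Big|\le C_{K,d}\,\|g\|_{C^{K+d+1}(2B)}\,\|\mu\|_{(K)}.\tag{4}$$

The proof is in Appendix A.1. These bounds are homogeneous in $\mu$, so they remain useful when two distributions are arbitrarily close.

We say that $\mathfrak S$ has *support size $(N_0,\ell)$* if the support of each member can be covered by $N_0r^{-\ell}$ balls of radius $r$, for all $r\le1$. The choice $(3^d,d)$ is always valid.

**Theorem 5.** *Let $\mathfrak S$ have crossing index at most $K$ and support size $(N_0,\ell)$. Set*

$$\delta=\frac1{K+\ell/2}.$$

*The following hold for all $\pi,\pi'\in\mathfrak S$.*

1. *If $1\le p<K$, then $W_p(\pi,\pi')\le C_p\,K(K+d)\big(\sqrt{N_0}\,\|\pi-\pi'\|_{(K)}\big)^{\delta}$.*
2. *If $\kappa\neq0$ is TI and its spectral measure has a density, then $\|\pi-\pi'\|_{(K)}\lesssim\|\pi-\pi'\|_\kappa$.*
3. *If $\kappa$ is any $C^\infty$ PSD kernel on $\mathbb R^d$, then $\|\pi-\pi'\|_\kappa\lesssim\|\pi-\pi'\|_{(K)}$.*

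The proof is in Appendix A.2. Every $p$ is covered, since $K$ may be increased. Parts 1 and 2 give embeddability by the Gaussian kernel. Parts 2 and 3 show that no smooth kernel has a better exponent.

**Example 6 (Dirac mixtures).** For two mixtures of $k$ Diracs, $F_{\mu,u}$ has at most $2k-1$ nonzero steps. We can take $K=2k-1$ and $(N_0,\ell)=(k,0)$, so $\delta=1/(2k-1)$ for $p<2k-1$. This is optimal, by Lemma 1 applied to the normalized positive and negative parts of $\sum_j(-1)^j\binom{2k-1}{j}\delta_{ju/(2k)}$.

### 2.3 Conclusion and Related Works

Polynomials that follow the sign changes of a measure are a classical tool of Chebyshev–Markov theory (Karlin and Studden, 1966). Kalai et al. (2010) used them for Gaussian mixtures. The exponent $1/(2k-1)$ for moments of discrete laws is known (Wu and Yang, 2020). Inequality (2) is a form of Taylor domination (Batenkov and Yomdin, 2016).

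Non-smooth energy kernels control $W_p$ on entire moment classes (Modeste and Dombry, 2024; Letrouit and Mérigot, 2026). By Lemma 1, such bounds cannot pass to a finite Fourier sketch without additive error. Smooth kernels are therefore the relevant ones for (1).

## 3. Generative Models and Tameness

We now show that a finite crossing index is automatic for a large class of models.

### 3.1 Tame Model Sets

**Definition 7.** A model set $\mathfrak S=\{\pi_\theta:\theta\in\Theta\}\subseteq\mathcal P(B)$ is *tame of dimension $D$* if, in some o-minimal structure, $\Theta$ is definable of dimension at most $D$ and the maps

$$(\theta,u,t)\mapsto\pi_\theta(\{x:u^\top x\le t\}),\qquad\theta\mapsto\int x^\alpha d\pi_\theta\quad(\alpha\in\mathbb N^d)$$

are definable.

The set $\Theta$ need not be compact. The parametrization need not be injective or continuous.

**Proposition 8.** *If $\mathfrak S$ is tame, the measures $a(\pi_1-\pi_2)+b(\pi_3-\pi_4)$, with $a,b\in\mathbb R$ and $\pi_i\in\mathfrak S$, have uniformly bounded crossing index.*

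*Proof.* The sets $\{t:F_{\mu,u}(t)>0\}$ and $\{t:F_{\mu,u}(t)<0\}$ form definable families indexed by $(a,b,\theta_1,\dots,\theta_4,u)$. Apply (O1). ∎

### 3.2 Subanalytic Generators Are Tame

A map is *globally subanalytic* if it is definable in the o-minimal structure generated by the restrictions of analytic functions to compact boxes.

**Proposition 9.** *Let $G:\Theta\times\mathbb R^\ell\to B$ and $f:\Theta\times\mathbb R^\ell\to\mathbb R_+$ be globally subanalytic, with each $f(\theta,\cdot)$ a probability density. Let $\pi_\theta$ be the law of $G(\theta,Z)$ for $Z\sim f(\theta,\cdot)$. Then $\{\pi_\theta\}$ is tame of dimension $\dim\Theta$.*

*Proof.* Each map in Definition 7 is a difference of finite volumes of subgraphs that form globally subanalytic families. By Comte et al. (2000), such a volume is a polynomial in globally subanalytic functions of the parameters and their logarithms. It is thus definable in $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal (van den Dries et al., 1994). ∎

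This covers uniform and truncated Gaussian latent variables, and finite mixtures. It covers ReLU, max-pooling and polynomial layers with unrestricted weights. It also covers sigmoid, tanh, GELU and softmax attention layers when the weights and latent variables are bounded.

The classical Łojasiewicz inequality does not directly give Hölder bounds here. We do not know that $W_p$ is definable. Moreover, the integrals involve logarithms, and the power-type inequality fails in structures that contain them.

### 3.3 ReLU Networks

Explicit sketch sizes will depend on the following measure of complexity.

**Definition 10.** A model with $\Theta\subseteq\mathbb R^D$ is *$(S,\Delta)$-rational* if $\Theta$ splits into at most $S$ pieces with the following property. For every $q\ge1$, on each piece, the moments of degree at most $q$ are rational functions of $\theta$ with a common nonvanishing denominator. All numerators and denominators have degree at most $q\Delta$, where $\Delta\ge1$.

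For instance, Dirac mixtures are $(1,2)$-rational.

Consider ReLU networks from $[0,1]^\ell$ to $\mathbb R^d$ with $L$ hidden layers of width $w\ge\ell$, and $D$ weights and biases. Let $\mathfrak S_{\rm ReLU}$ be the set of output laws, under uniform input, of all such networks with image in $B$. Set $N=(w+1)^{\ell L}$.

**Proposition 11.**

1. *The model $\mathfrak S_{\rm ReLU}$ has crossing index at most $N^6$ and support size $(3^\ell N,\ell)$. It is $(N^{CDL},N^C)$-rational.*
2. *Let $w\ge5$, $L\ge3$ and $d\ge2$. If $\kappa$ is $C^\infty$ and $(\mathfrak S_{\rm ReLU},W_p)$ is $(\kappa,\delta)$-embeddable, then $\delta\le2^{-\lfloor(L-1)/2\rfloor}$.*

The proof is in Appendix B. Together with Theorem 5, this shows that the best exponent is $2^{-\Theta(L)}$ for fixed $p,\ell,w$, whatever the ambient dimension $d\ge2$. The proof of part 2 also shows that identifying these models from polynomial moments requires exponentially large degree.

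## 4. Application to Compressive Statistical Learning

It remains to replace the kernel norm by finitely many features.

### 4.1 The Hölder LRIP with $2D+1$ Features

**Theorem 12 (Main result).** *Let $\mathfrak S$ be tame of dimension $D$, and let $m\ge2D+1$. For Lebesgue-almost every $(\omega_1,\dots,\omega_m)$, the following hold uniformly over $\pi,\pi'\in\mathfrak S$.*

1. *For every Gaussian kernel $\kappa$,*
$$\|\mathcal A(\pi)-\mathcal A(\pi')\|_2\asymp\|\pi-\pi'\|_\kappa .$$
2. *For every $p\ge1$ there is $\delta>0$ such that*
$$W_p(\pi,\pi')\lesssim\|\mathcal A(\pi)-\mathcal A(\pi')\|_2^\delta .$$
*One can take $\delta=1/(K+\ell/2)$, where $K>p$ bounds the crossing index and $(N_0,\ell)$ is a support size.*

*The same holds for the $m$ real features $\cos(\omega_l^\top x+\phi_l)$, for almost every $(\omega_l,\phi_l)_{l\le m}$.*

The proof is in Appendix C.1. One sketch therefore satisfies the Hölder LRIP, with no error term, for all Wasserstein regular tasks. The frequencies may be drawn from any distribution with a density. By part 1 and Theorem 5, any exponent achieved by a smooth kernel, or by a smooth feature map of any size, is also achieved by this sketch.

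**Remark 13.** The number $2D+1$ of real features cannot be lowered in general. Fix $2D+3$ points and consider the distributions supported on at most $D+1$ of them. This tame model is the $D$-skeleton of a $(2D+2)$-simplex. By the van Kampen–Flores theorem (Matoušek, 2003), it has no continuous injection into $\mathbb R^{2D}$.

### 4.2 Explicit Constants

The constants in Theorem 12 come from compactness. With more features they become explicit.

**Theorem 14.** *Let $\mathfrak S$ be $(S,\Delta)$-rational with $D$ parameters, crossing index at most $K$ and support size $(N_0,\ell)$. Let $\rho\in(0,1)$, and draw*

$$m\ge C\big(\log S+D\log(2Kd\Delta)+\log(1/\rho)\big)$$

*independent frequencies from $\mathcal N(0,I/d)$. With probability at least $1-\rho$, for all $1\le p<K$ and $\pi,\pi'\in\mathfrak S$,*

$$W_p(\pi,\pi')\le C_p\,(2Kd)^C\,N_0^{\delta/2}\,\|\mathcal A(\pi)-\mathcal A(\pi')\|_2^\delta,\qquad\delta=\frac1{K+\ell/2}.$$

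The proof is in Appendix C.2. Example 6 and Proposition 11 give the sketch sizes of Table 1, with $N_0^{\delta/2}\le3$ in both cases. For ReLU networks, no bound on the weights appears.

### 4.3 Learning Guarantees

Let $\pi_n$ be the empirical measure of $n$ independent observations. The decoder returns a model distribution $\tilde\pi$ that minimizes $\|\mathcal A(\cdot)-\mathcal A(\pi_n)\|_2$ to within $n^{-1/2}$.

**Corollary 15.** *Let $\mathfrak S$, $\mathcal A$, $p$ and $\delta$ be as in Theorem 12.*

1. *(Arbitrary data.) Let the data law $\pi$ have a finite $p$-th moment, and set $\varepsilon=\inf_{\tau\in\mathfrak S}W_p(\pi,\tau)$. Then*
$$\mathbb E\,W_p(\tilde\pi,\pi)\lesssim\varepsilon+\varepsilon^\delta+n^{-\delta/2}.$$
*For a $p$-Wasserstein regular task and a minimizer $\tilde h$ of $\mathcal R(\tilde\pi,\cdot)$, the same bound holds for $\mathbb E\,\mathcal R(\pi,\tilde h)^{1/p}-\inf_h\mathcal R(\pi,h)^{1/p}$.*
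2. *(Generic data.) Suppose that $\theta\mapsto\pi_\theta$ is locally Lipschitz for $W_p$, as it is for ReLU generators. For every $\pi$ in an open dense subset of $\mathfrak S$, we have $\mathbb E\,W_p(\tilde\pi,\pi)=O(n^{-1/2})$, with a constant depending on $\pi$.*
3. *(Noisy data.) Fix $\sigma>0$. For all $\nu,\nu'$ in the model $\{\pi*\gamma_\sigma:\pi\in\mathfrak S\}$,*
$$\mathrm{KL}(\nu\|\nu')\asymp\|\mathcal A(\nu)-\mathcal A(\nu')\|_2^2 .$$
*If the data law $\nu$ belongs to this model, decoding over it gives $\mathbb E\,\mathrm{KL}(\nu\|\tilde\nu)\lesssim1/n$.*

The proof is in Appendix C.3. Part 3 is optimal in a strong sense. By Pinsker's inequality, no test based on all $n$ observations reliably separates two laws with $\mathrm{KL}\le1/(2n)$. Up to a model-dependent factor in $n$, the sketch resolves every alternative that the full dataset resolves. This includes singular and non-identifiable parameters.

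### 4.4 Discussion

The count $2D+1$ has a long history. Sontag (2002) and Amir et al. (2023) proved *injectivity* for generic analytic measurements. Shalizi (2021) proposed matching $2D+1$ random features for simulation-based inference. Hunt and Kaloshin (1999) obtained Hölder inverses for prevalent linear maps on finite-dimensional sets. Example 2 shows that their statement fails for Fourier features. Belkin and Sinha (2010) obtained polynomial rates from finitely many moments when the moments are polynomials in bounded parameters.

Normalized differences, or secants, are the standard route to restricted isometries (Puy et al., 2017). Their closure also yields bi-Lipschitz projections of semialgebraic subsets of Euclidean spaces (Cahill et al., 2024). The new step here is to show that, for every tame model, the secants in the infinite-dimensional kernel space are a Lipschitz image of a definable set. The proof of Theorem 14 uses the small-ball method (Koltchinskii and Mendelson, 2015).

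Our results have three limitations. The isometry constants are not close to one. The models have bounded support, apart from added Gaussian noise. The guarantees concern the ideal decoder, and we give no efficient algorithm for it.

## 5. Conclusion & Perspectives

For tame models, the Hölder LRIP needs no model-specific argument. A generic sketch with $2D+1$ entries is equivalent to the Gaussian MMD and controls every Wasserstein distance. The worst-case exponent can be exponentially small in the depth of a generator. Generic members of a Lipschitz-parametrized model, and all members of a noisy model, are nevertheless learned at the parametric rate.

Two questions seem natural. One is to treat generators with unbounded output, whose normalized differences can escape to infinity. The other is to bound the constant in Corollary 15(2) for networks with random weights.

## Appendix A. Proofs of Section 2

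### A.1 Proof of Lemma 4

Fix $u$, write $F=F_{\mu,u}$ and $M_u=M_u(\mu)$, and take $t_1,\dots,t_r$ from Definition 3. For smooth $\varphi:[-1,1]\to\mathbb C$, Fubini's theorem gives

$$\int\varphi(u^\top x)\,d\mu=-\int_{-1}^1\varphi'F\,dt .$$

In particular $|\int t^jF\,dt|\le M_u$ for $0\le j<K$.

Let $Q_j(t)=\prod_{i\le j}(t-t_i)$. The absolute values of its coefficients sum to at most $2^j$, so $|\int Q_jF|\le2^jM_u$ for $j\le r$. Since $Q_rF$ has constant sign, we also have $\int|Q_rF|\le2^rM_u$.

Newton's interpolation formula reads

$$\varphi'(t)=\sum_{j=0}^{r-1}\varphi'[t_1,\dots,t_{j+1}]\,Q_j(t)+\varphi'[t_1,\dots,t_r,t]\,Q_r(t).$$

By the Hermite–Genocchi formula, a divided difference of $\varphi'$ of order $j$ has modulus at most $\|\varphi^{(j+1)}\|_\infty/j!$. Hence

$$\Big|\int\varphi(u^\top x)\,d\mu\Big|\le M_u\sum_{j=0}^{K-1}\frac{2^j}{j!}\|\varphi^{(j+1)}\|_\infty .$$

For $\varphi(t)=e^{-izt}$, the right side is $M_u|z|e^{|\operatorname{Im}z|}\sum_{j<K}(2|z|)^j/j!$. This gives (2) and (3).

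For (4), take a smooth cutoff $\chi$ equal to one on $B$ and supported in $2B$. Then

$$|\widehat{\chi g}(\omega)|\le C_{K,d}\|g\|_{C^{K+d+1}(2B)}(1+|\omega|)^{-K-d-1}.$$

Fourier inversion and (3) conclude. ∎

### A.2 Proof of Theorem 5

Write $\mu=\pi-\pi'$, $M=\|\mu\|_{(K)}$ and $s=K+\ell/2$. Let $Z\sim\mathcal N(0,I_d)$. We need two lemmas.

**Lemma 16.** *For $0<\sigma\le1$, we have $\|\mu*\gamma_\sigma\|_{L_1}\le\sqrt{N_0}\,M\,(b/\sigma)^s$, where $b=CK\sqrt{K+d}$.*

*Proof.* We add one variable before applying the Cauchy–Schwarz inequality. This avoids a constant exponential in $d$.

Let $\psi$ be the convolution of $K+1$ uniform densities on $[-1/(K+1),0]$. It is supported in $[-1,0]$, and $|\hat\psi(\tau)|\le\min(1,2(K+1)/|\tau|)^{K+1}$. For $y\in\mathbb R^d$ and $v\in\mathbb R$, set

$$H(y,v)=\int\gamma_\sigma(y-x)^{1/2}\,\psi\big(v-\log\gamma_\sigma(y-x)\big)\,d\mu(x).$$

Then $\int e^{v/2}H(y,v)\,dv=c\,(\mu*\gamma_\sigma)(y)$, where $c=\int e^{v/2}\psi(v)\,dv\ge e^{-1/2}$. Moreover, $H(y,v)=0$ when $e^v>\Gamma(y):=\sup_{x\in\operatorname{supp}\mu}\gamma_\sigma(y-x)$. By Cauchy–Schwarz,

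$$\|\mu*\gamma_\sigma\|_{L_1}^2\le e\,\|\Gamma\|_{L_1}\|H\|_{L_2}^2 .\tag{5}$$

If $|x-x_0|\le\sigma/\sqrt d$, then $\gamma_\sigma(y-x)\le\gamma_\sigma(y-x_0)\,e^{|y-x_0|/(\sigma\sqrt d)}$. The integral of this bound is $\mathbb E\,e^{|Z|/\sqrt d}\le\mathbb E\,e^{1+|Z|^2/(4d)}\le4$. Covering the two supports gives

$$\|\Gamma\|_{L_1}\le8N_0(\sqrt d/\sigma)^\ell .$$

Completing the square gives

$$\int\gamma_\sigma(y-x)^{\frac12-i\tau}\gamma_\sigma(y-x')^{\frac12+i\tau}dy=\exp\Big(-\big(\tfrac14+\tau^2\big)\frac{|x-x'|^2}{2\sigma^2}\Big).$$

Plancherel's formula in $v$ therefore yields

$$\|H\|_{L_2}^2=\frac1{2\pi}\int|\hat\psi(\tau)|^2\,\mathbb E\Big|\hat\mu\Big(\frac{\sqrt{1/4+\tau^2}}{\sigma}Z\Big)\Big|^2d\tau .$$

By (3) and $\mathbb E|Z|^{2K}\le(d+2K)^K$, the expectation is at most $2e^4M^2\sigma^{-2K}(1+\tau^2)^K(d+2K)^K$. The bound on $\hat\psi$ gives $\int|\hat\psi|^2(1+\tau^2)^Kd\tau\le(CK)^{2K}$. Inserting these estimates in (5) proves the lemma. ∎

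The second lemma is a Gaussian version of the usual multiscale coupling (see Weed and Bach, 2019).

**Lemma 17.** *$W_p(\pi,\pi')\le C\sqrt{d+p}\,\sum_{j\ge0}2^{-j}\|\mu*\gamma_{2^{-j}}\|_{L_1}^{1/p}$.*

*Proof.* Let $\widetilde W$ be the $p$-Wasserstein distance for the metric $\min(|x-y|,2)$, between nonnegative measures of equal mass. It coincides with $W_p$ on $\mathcal P(B)$. Adding the same nonnegative measure to both arguments does not increase it. Convolving a measure of mass $a$ with $\gamma_\tau$ moves it by at most $\tau\sqrt{d+p}\,a^{1/p}$.

Let $\mu_j^\pm$ be the positive and negative parts of $\mu*\gamma_{2^{-j}}$, each of mass $a_j$. Set $\tau_j=\sqrt3\,2^{-j}$. The measures $\mu_j^\pm*\gamma_{\tau_j}$ have difference $\mu*\gamma_{2^{1-j}}$, so they equal $\mu_{j-1}^\pm$ plus a common nonnegative measure. The triangle inequality gives

$$\widetilde W(\mu_j^+,\mu_j^-)\le2\tau_j\sqrt{d+p}\,a_j^{1/p}+\widetilde W(\mu_{j-1}^+,\mu_{j-1}^-).$$

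In the same way, $W_p(\pi,\pi')\le2^{1-J}\sqrt{d+p}+\widetilde W(\mu_J^+,\mu_J^-)$. Finally, $\widetilde W(\mu_0^+,\mu_0^-)\le2a_0^{1/p}$. Sum these inequalities and let $J\to\infty$. ∎

*Proof of part 1.* If $M=0$, then $\mu=0$ by (3). Otherwise set $\varepsilon=b(\sqrt{N_0}M)^{1/s}$. Lemma 16 gives $\|\mu*\gamma_{2^{-j}}\|_{L_1}\le\min(2,(2^j\varepsilon)^s)$.

In the sum of Lemma 17, the terms with $2^{-j}\le\varepsilon$ contribute at most $4\varepsilon$. The others contribute at most

$$\varepsilon\sum_{j:\,2^j\varepsilon<1}(2^j\varepsilon)^{s/p-1}\le C_p\,\varepsilon,$$

because $s\ge\lfloor p\rfloor+1$.

*Proof of part 2.* Suppose that the claim fails. There are then measures $\mu_k$ of crossing index at most $K$ with $\|\mu_k\|_{(K)}=1$ and $\|\mu_k\|_\kappa\to0$. By (4), the entire functions $\hat\mu_k$ are locally uniformly bounded on $\mathbb C^d$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $h$.

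The derivatives at the origin converge too, so the normalization implies $h\not\equiv0$. Fatou's lemma gives $\int|h|^2d\Lambda=0$. Thus $h$ vanishes on a subset of $\mathbb R^d$ of positive Lebesgue measure, a contradiction.

*Proof of part 3.* Apply (4) in $x'$ to the derivatives $\partial_x^\alpha\kappa(x,x')$. The function $g(x)=\int\kappa(x,x')\,d\mu(x')$ then has $C^{K+d+1}(2B)$ norm $\lesssim M$. Applying (4) to $g$ gives $\|\mu\|_\kappa^2\lesssim M^2$. ∎

## Appendix B. Proofs of Section 3

We prove Proposition 11. We use Warren's bound in the following form (Goldberg and Jerrum, 1995). For $n\ge k$, any $n$ real polynomials of degree at most $g\ge1$ in $k$ variables realize at most $(8egn/k)^k$ sign patterns in $\{-,0,+\}^n$.

### B.1 Upper Bounds

*Linear regions.* Each layer cuts each full-dimensional region into at most $\sum_{i\le\ell}\binom wi\le(w+1)^\ell$ parts. The cube is thus divided into at most $N$ polytopes on which the network is affine. The image of each lies in a ball of dimension at most $\ell$ and radius at most one. This gives the support size.

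Each polytope is defined by $H=wL+2\ell$ inequalities, and $(H+1)^\ell\le N^2$. Triangulate it recursively, by joining one vertex to triangulations of the facets that avoid this vertex. This uses only the face lattice and produces at most $H^\ell$ simplices. There are at most $N^3$ simplices in total.

*Crossing index.* Under the uniform law on an $\ell$-simplex, an affine function has a piecewise polynomial distribution function. Its degree is at most $\ell$, and its breakpoints are the values at the vertices. For a difference of two model distributions, $F_{\mu,u}$ therefore has at most $2(\ell+1)N^3$ breakpoints, with at most $\ell$ sign changes between consecutive ones. The number of sign changes is less than $2(\ell+1)^2N^3\le N^6$.

*Rationality.* We partition the parameters layer by layer, as in Bartlett et al. (1998). Consider a piece on which the activation patterns of the full-dimensional regions of the first $i-1$ layers are fixed. For each of these at most $N$ patterns, the pre-activations of layers $1,\dots,i$ are affine in the latent variable. Their coefficients are polynomials in $\theta$ of degree at most $L$.

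Add the constraints of the cube and the constant function. The coefficient matrix has rank $\ell+1$ and at most $H+1$ rows. The signs of its maximal minors determine the signed face lattice of the arrangement (Björner et al., 1999). Over all patterns, there are at most $N^5$ minors, of degree at most $N^2$. By Warren's bound, fixing their signs splits the piece into at most $N^{CD}$ parts. After $L$ layers there are at most $N^{CDL}$ pieces.

On each piece we can use one combinatorial triangulation. By Cramer's rule, its vertices and their images are rational in $\theta$, of degree at most $N^C$. One more refinement, into at most $N^{CD}$ parts, fixes the orientations of all simplices. Their volumes are then rational too.

The contribution of a simplex to a moment of degree $j$ is its volume times a polynomial of degree $j$ in the images of its vertices. Putting at most $N^3$ contributions over a common denominator gives degrees at most $qN^C$ for all $j\le q$. ∎

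### B.2 Lower Bound

Let $k=\lfloor(L-1)/2\rfloor$ and $\eta\in(0,1/2)$. The network keeps a state $(t,x)\in[0,1]\times\mathbb R^2$. Initially, $t$ is the first latent coordinate and $x$ is a fixed vector of norm $r\le1/2$. As in Telgarsky (2016), we iterate the tent map.

Step $i\le k$ uses two layers of width five. The first has the units $t_+$, $(t-\frac12)_+$, $(t-\frac12-\eta)_+$ and $(x_j+1)_+$ for $j=1,2$. They provide $x$ and

$$t'=2t_+-4(t-\tfrac12)_+,\qquad\beta=\eta^{-1}\big[(t-\tfrac12)_+-(t-\tfrac12-\eta)_+\big].$$

Let $R_i$ be the rotation by $2^{-i}$ of a full turn. The second layer carries $t'$ and computes

$$x_j'=(x_j+1-2\beta)_++\big((R_ix)_j-1+2\beta\big)_+-1,\qquad j=1,2.$$

For $|x|\le1$, this gives $x'=x$ if $\beta=0$ and $x'=R_ix$ if $\beta=1$. The remaining one or two layers clip each coordinate to $[-\frac12,\frac12]$, so the output lies in $B$.

The tent map preserves the uniform law, and the successive events $\{t>1/2\}$ are independent with probability $1/2$. Outside an event of probability at most $k\eta$, each $\beta$ equals the corresponding indicator. As $\eta\to0$, the output law thus converges to the uniform law on the regular $2^k$-gon through the initial vector.

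The closure of $\mathfrak S_{\rm ReLU}$ therefore contains $P_{2^k,r}$ and $P'_{2^k,r}$ for all $r\le1/2$. Lemma 1 gives $\delta\le2^{-k}$. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Theorem 12

We may assume that $\mathfrak S$ has at least two members.

**Step 1: compactifying the secants.** Let $K'\ge K$ be a bound given by Proposition 8. Let $y(\mu)$ be the vector of monomial moments of $\mu$ of degrees $1,\dots,K'$. Norms in finite dimension are equivalent, so $|y(\mu)|\asymp\|\mu\|_{(K')}$. By (3), distinct members of $\mathfrak S$ have distinct vectors $y$. Define

$$\Sigma=\Big\{\frac{y(\pi-\pi')}{|y(\pi-\pi')|}:\ \pi\ne\pi'\in\mathfrak S\Big\}.$$

This is a definable image of a subset of $\Theta^2$. By (O2), the compact set $\overline\Sigma$ has dimension at most $2D$. By (O3) and $m>2D$, its $m$-dimensional Hausdorff measure is zero.

To the point $y=y(\mu)/|y(\mu)|$ of $\Sigma$, associate the entire function $h_y=\hat\mu/|y(\mu)|$. The difference of two normalized secants has the form considered in Proposition 8. Applying (4) to complex exponentials gives, for each $R$,

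$$\sup_{\omega\in\mathbb C^d,\,|\omega|\le R}|h_y(\omega)-h_{y'}(\omega)|\le C_{R,K',d}\,|y-y'| .\tag{6}$$

Thus $h_y$ depends only on $y$. It extends to $y\in\overline\Sigma$ as a family of entire functions that still satisfies (6). Up to powers of $-i$, the derivatives of $h_y$ at the origin of orders $1,\dots,K'$ are the coordinates of $y$. Since $|y|=1$, no $h_y$ vanishes identically.

For $\xi=(\omega,\phi)\in\mathbb R^{d+1}$, set $g_y(\xi)=\operatorname{Re}(e^{-i\phi}h_y(\omega))$. Each $g_y$ is real-analytic and not identically zero. By (6) and Cauchy's estimates, every derivative $\partial^\alpha g_y(\xi)$ is bounded and Lipschitz in $y$, locally uniformly in $\xi$.

**Step 2: nearby secants have few zeros in total.** The zeros of $g_y$ may be multiple, so we pass to derivatives. For an integer $q\ge1$, let $Z_q(y)$ be the set of $\xi\in[-q,q]^{d+1}$ such that, for some $|\alpha|\le q$ and some coordinate $i$,

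$$\partial^\alpha g_y(\xi)=0\quad\text{and}\quad|\partial_i\partial^\alpha g_y(\xi)|\ge1/q .$$

These sets increase with $q$. Their union contains every zero of $g_y$, as one sees by taking a nonvanishing derivative of minimal order.

We claim that, if $E\subseteq\overline\Sigma$ has diameter at most a sufficiently small $\varepsilon$, then $\bigcup_{y\in E}Z_q(y)$ has outer measure $O(\varepsilon)$. In this step, constants depend only on $q$ and the model.

Fix $y_0\in E$ and a pair $(\alpha,i)$, and set $f=\partial^\alpha g_{y_0}$. Every point associated with this pair satisfies

$$|f(\xi)|\le O(\varepsilon)\quad\text{and}\quad|\partial_if(\xi)|\ge1/(2q).$$

Cut each segment of the cube in direction $i$ into $O(1)$ intervals on which $\partial_if$ varies by at most $1/(4q)$. On an interval containing such a point, $f$ is monotone with slope at least $1/(4q)$ in absolute value. The condition $|f|\le O(\varepsilon)$ then holds on a set of length $O(\varepsilon)$. Fubini's theorem and a sum over $(\alpha,i)$ prove the claim.

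**Step 3: generic features have no common zero.** Cover $\overline\Sigma$ by subsets of diameters at most $\varepsilon_j$, with $\sum_j\varepsilon_j^m$ arbitrarily small. By Step 2, the set $\bigcup_{y\in\overline\Sigma}Z_q(y)^m$ has outer measure $O(\sum_j\varepsilon_j^m)$. It is therefore null, and so is its union over $q$.

For $(\xi_1,\dots,\xi_m)$ outside this null set, the continuous function $y\mapsto\sum_lg_y(\xi_l)^2$ has no zero on the compact set $\overline\Sigma$. It thus has a positive minimum. For every $\mu=\pi-\pi'$, this gives

$$|y(\mu)|^2\lesssim\sum_{l=1}^m\Big|\int\cos(\omega_l^\top x+\phi_l)\,d\mu\Big|^2\le m\|\mathcal A(\mu)\|_2^2\lesssim|y(\mu)|^2,\tag{7}$$

where the last inequality is (3). By Fubini's theorem, almost every frequency tuple admits phases for which (7) holds.

Parts 2 and 3 of Theorem 5, applied with $K'$, give $|y(\mu)|\asymp\|\mu\|_\kappa$. With (7), this proves the first assertion. The second follows from part 1 of Theorem 5 and $\|\mu\|_{(K)}\lesssim|y(\mu)|$. ∎

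### C.2 Proof of Theorem 14

We use two classical inequalities.

- *Remez inequality* (Brudnyi and Ganzburg, 1973). If $P$ is a real polynomial of degree $j$ and $E\subseteq B$ has relative volume at least $\lambda$, then $\sup_B|P|\le(4d/\lambda)^j\sup_E|P|$.
- *Cartan estimate* (Levin, 1980, Chapter I, Theorem 11). Let $f$ be holomorphic on $|z|\le2eR$, with $f(0)=1$ and $|f|\le A$. Let $0<\eta<1$. On $|z|\le R$, outside discs whose radii sum to at most $4\eta R$, we have $\log|f|\ge-(2+\log\frac{3e}{2\eta})\log A$.

**Step 1: a single difference.** Fix $\mu=\pi-\pi'$ with $M=\|\mu\|_{(K)}>0$. Write $\omega=rU$, where $r=|\omega|$ is independent of the uniform direction $U$. The density of $r$ is at most $\sqrt d$, and $\mathbb P(r>2)\le1/4$.

For some $j\le K$, the homogeneous polynomial $P(u)=\int(u^\top x)^jd\mu$ satisfies $\sup_B|P|=M$. Apply the Remez inequality to the cone over the directions where $|P|\le(50d)^{-K}M$. These directions must have probability less than $1/10$. Hence $M_U(\mu)\ge(50d)^{-K}M$ with probability at least $9/10$.

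Fix such a direction $u$. Since $K^j\ge j!$ for $j\le K$, Cauchy's estimate provides $z_0$ with $|z_0|=K$ and $|\hat\mu(z_0u)|\ge M_u(\mu)$. Apply the Cartan estimate to

$$f(z)=\frac{\hat\mu((z_0+z)u)}{\hat\mu(z_0u)},\qquad R=3K,\qquad\eta=\frac1{240K\sqrt d}.$$

By (2), we can take $A=e^{70K}$. The excluded values of $r\in[0,2]$ have total length at most $1/(10\sqrt d)$, hence probability at most $1/10$. Altogether, with $\beta=(2Kd)^{-CK}$,

$$\mathbb P\big(|\omega|\le2,\ |\hat\mu(\omega)|\ge\beta M\big)\ge1/2 .\tag{8}$$

**Step 2: all differences.** Let $T_\mu$ be the Taylor polynomial of $\hat\mu$ of degree $q$. By (2) and Cauchy's estimate on $|z|=4$, we have $|\hat\mu-T_\mu|\le e^{16}2^{-q}M$ on the real ball $|\omega|\le2$. Choose $q\le CK\log(2Kd)$ so that this error is at most $\beta M/3$. Consider the sets

$$E_{\theta,\theta',t}=\{\omega:\ |\omega|\le2,\ |T_{\pi_\theta-\pi_{\theta'}}(\omega)|^2\ge t\}.$$

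Fix $\omega$ and a pair of pieces from Definition 10. After clearing denominators, membership is decided by the sign of a polynomial in $(\theta,\theta',t)$ of degree at most $4q\Delta+1$. If these sets shatter $v\ge2D+1$ points, Warren's bound gives

$$2^v\le S^2\,(Cq\Delta v/D)^{2D+1}.$$

Their VC dimension is therefore at most $C(\log S+D\log(2q\Delta))$. By the VC uniform convergence theorem (Anthony and Bartlett, 1999) and the choice of $m$, the following holds with probability at least $1-\rho$. Every one of these sets that has probability at least $1/2$ contains at least $m/4$ of the frequencies.

Take $t=(2\beta M/3)^2$. By (8), the corresponding set has probability at least $1/2$. On it, $|\hat\mu|\ge\beta M/3$. Hence $\|\mathcal A(\mu)\|_2\ge\beta M/6$, simultaneously for all differences. Part 1 of Theorem 5 concludes, since $K\delta\le1$. ∎

### C.3 Proof of Corollary 15

The feature vector has norm one, so $\mathbb E\|\mathcal A(\pi_n)-\mathcal A(\pi)\|_2^2\le1/n$. For every model distribution $\tau$, the definition of the decoder gives

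$$\|\mathcal A(\tilde\pi-\tau)\|_2\le2\|\mathcal A(\pi-\tau)\|_2+2\|\mathcal A(\pi_n-\pi)\|_2+n^{-1/2}.\tag{9}$$

*Part 1.* The features are Lipschitz, so $\|\mathcal A(\pi-\tau)\|_2\lesssim W_p(\pi,\tau)$. Apply Theorem 12 to $(\tilde\pi,\tau)$. Then use (9), Jensen's inequality and the triangle inequality, and optimize over $\tau$. By Wasserstein regularity, the excess risk is at most a constant times $W_p(\tilde\pi,\pi)$.

*Part 2.* By Theorem 5, the moment map $y$ of Appendix C.1 is a homeomorphism from $(\mathfrak S,W_p)$ onto a definable set $Y$. By (O4), the map $\theta\mapsto y(\pi_\theta)$ has a definable right inverse $\vartheta:Y\to\Theta$. By (O3), split $Y$ into submanifolds on which $\vartheta$ is $C^1$. Let $Y_0$ be the open subset of points that have a neighborhood in $Y$ contained in a single piece.

The set $Y_0$ is dense. Indeed, take an open ball meeting $Y$, and a piece $V$ of maximal dimension among those that meet the ball. By (O2), the closures of the other pieces meet $V$ inside the ball in a set of smaller dimension. Any remaining point of $V$ in the ball belongs to $Y_0$.

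If $y(\pi)\in Y_0$, then $\vartheta$ is Lipschitz near $y(\pi)$. So $W_p(\pi,\pi')=O(|y(\pi-\pi')|)$ when $y(\pi')$ is close to $y(\pi)$. Since $W_p\le2$, this bound extends to all $\pi'\in\mathfrak S$. Now apply (7), and (9) with $\tau=\pi$.

*Part 3.* Let $\nu=\pi*\gamma_\sigma$, $\nu'=\pi'*\gamma_\sigma$ and $M=\|\pi-\pi'\|_{(K)}$. Apply (4) to $x\mapsto\gamma_\sigma(z-x)$. For a constant $a$ independent of $z,\pi,\pi'$, the densities satisfy

$$|\nu(z)-\nu'(z)|\lesssim Me^{a|z|}\gamma_\sigma(z),\qquad\nu'(z)\gtrsim e^{-a|z|}\gamma_\sigma(z).$$

It follows that $\mathrm{KL}(\nu\|\nu')\le\int(\nu-\nu')^2/\nu'\lesssim M^2$.

Convolution multiplies each sketch coordinate by a fixed nonzero number. Hence $M\lesssim\|\mathcal A(\nu-\nu')\|_2$ by (7). The same bound holds on the event of Theorem 14, by Appendix C.2. Conversely, Pinsker's inequality gives $\|\mathcal A(\nu-\nu')\|_2^2\le\|\nu-\nu'\|_{L_1}^2\le2\,\mathrm{KL}(\nu\|\nu')$. Squaring (9) for the noisy model gives the rate. ∎

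## References

T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

D. Batenkov and Y. Yomdin. Taylor domination, Turán lemma, and Poincaré–Perron sequences. *Contemporary Mathematics*, 659, 2016.

A. Belhadji and R. Gribonval. Revisiting RIP guarantees for sketching operators on mixture models. *JMLR*, 25, 2024.

M. Belkin and K. Sinha. Polynomial learning of distribution families. *FOCS*, 2010.

A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. Ziegler. *Oriented Matroids*. Cambridge University Press, 1999.

Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

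J. Cahill, J. Iverson, and D. Mixon. Towards a bilipschitz invariant theory. *Applied and Computational Harmonic Analysis*, 72, 2024.

G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, 44, 2000.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries, A. Macintyre, and D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Annals of Mathematics*, 140, 1994.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin. Compressive statistical learning with random feature moments. *Mathematical Statistics and Learning*, 3, 2021a.

R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. *Mathematical Statistics and Learning*, 3, 2021b.

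B. Hunt and V. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity*, 12, 1999.

A. Kalai, A. Moitra, and G. Valiant. Efficiently learning mixtures of two Gaussians. *STOC*, 2010.

S. Karlin and W. Studden. *Tchebycheff Systems*. Interscience, 1966.

N. Keriven, A. Bourrier, R. Gribonval, and P. Pérez. Sketching for large-scale learning of mixture models. *Information and Inference*, 7, 2018.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

C. Letrouit and Q. Mérigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.

B. Ya. Levin. *Distribution of Zeros of Entire Functions*. American Mathematical Society, revised edition, 1980.

Y. Li, K. Swersky, and R. Zemel. Generative moment matching networks. *ICML*, 2015.

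J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

T. Modeste and C. Dombry. Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *JMLR*, 25, 2024.

G. Puy, M. Davies, and R. Gribonval. Recipes for stable linear embeddings from Hilbert spaces to $\mathbb R^m$. *IEEE Transactions on Information Theory*, 63, 2017.

V. Schellekens and L. Jacques. Compressive learning of generative networks. *ESANN*, 2020.

C. Shalizi. A note on simulation-based inference by matching random features. arXiv:2111.09220, 2021.

E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *JMLR*, 24, 2023.

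J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25, 2019.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.
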